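\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\cF{\mathcal F}
\def\bfB{\mathbf B}
\def\bfP{\mathbf P}
\def\bfQ{\mathbf Q}
\def\eps{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Asymptotic normality by truncation\\
for continuously invertible volatility models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{WC} state that the quasi-likelihood estimator of the EGARCH(1,1)
model is strongly consistent on compact sets of invertible parameters, and
asymptotically normal whenever its limiting covariance matrix exists. We give
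a short self-contained proof under the same hypotheses. It compares the
criterion at two points after truncating the error on the log-volatility, and
it takes no derivative away from the true parameter. Consistency is proved for
general continuously invertible models, and so is asymptotic normality under a
domination condition on the truncated criterion. A counterexample shows that
the general normality statement of \citet{WC}, which has no such condition, is
false.
\end{abstract}

\noindent{\bf AMS subject classifications:} Primary 62F12; secondary 60H25,
62M10.

\noindent{\bf Keywords:} Invertibility, exponential GARCH, quasi-likelihood,
asymptotic normality, truncation, stochastic recurrence equation.

\section{Introduction}

The EGARCH(1,1) model of \citet{Nelson} describes returns $X_t=\sigma_tZ_t$,
with iid centered and normalized innovations $Z_t$, through
\begin{equation}\label{eq:egarch}
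\log\sigma_{t+1}^2=\alpha_0+\beta_0\log\sigma_t^2+\gamma_0Z_t+\delta_0|Z_t|.
\end{equation}
To estimate $\theta_0=(\alpha_0,\beta_0,\gamma_0,\delta_0)$, one substitutes
$X_t/\sigma_t$ for $Z_t$, runs the resulting Stochastic Recurrence Equation
(SRE) at a trial value $\theta$, and minimizes the Gaussian quasi-likelihood
(QLIK) criterion. \citet{SM} built an asymptotic theory for such procedures on
the contraction theorem of \citet{Bougerol}, assuming contraction uniformly in
$\theta$. \citet{WC}, WC hereafter, observed that contraction at each $\theta$
is enough, and called the resulting property continuous invertibility. Their
main conclusion (Theorem 8 of WC) is that the EGARCH(1,1) estimator is then
asymptotically normal as soon as
\begin{description}
\item[(MM')] $\E Z_0^4<\infty$ and
$\E\big[(\beta_0-\frac12(\gamma_0Z_0+\delta_0|Z_0|))^2\big]<1$.
\end{description}
The difficulty is that {\bf (MM')} concerns $\theta_0$ only. The expected
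criterion can be infinite arbitrarily close to $\theta_0$
(Remark~\ref{rem:inf}), so the Hessian need not have an integrable envelope.

The argument of WC expands the score. It uses a theorem on logarithmic moments
of solutions of SREs, functional SREs for the first and second derivatives of
the volatility, a perturbation theorem of \citet{SM}, a convergence claim for
the empirical Hessian at random points, and an explicit computation of the
diagonal of the information matrix. The closest later work that we know,
\citet{W13}, also relies on functional SREs and their perturbations for
asymptotic normality. \citet{BGKW} extend the consistency theory to
observation-driven models.

We prove the EGARCH(1,1) theorem (Theorem~\ref{th:egarch}) without any of
these five ingredients. Let $\Delta_t$ be the error on $\log\sigma_t^2$ made
by using $\theta$ instead of $\theta_0$. Twice the excess loss at time $t$ is
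\begin{equation}\label{eq:loss}
Z_t^2(e^{-\Delta_t}-1)+\Delta_t\ \ge\ (1-Z_t^2)(\Delta_t\wedge1),
\end{equation}
as follows from $e^{-x}-1\ge-x$ for $x\le1$ and from $e^{-x}>0$ for $x>1$. To
locate a minimizer it is therefore enough to control $\Delta_t\wedge1$, and the
one real estimate in the paper (Lemma~\ref{lem:env}) is
\[
|\Delta_t\wedge1|\le M_t\,|\theta-\theta_0|\qquad\text{with}\quad
\E M_t^2<\infty .
\]
The only limit theorems that we quote are the ergodic theorem and the central
limit theorem of \citet{Bill}: if $(\xi_t)$ is a stationary ergodic square
integrable martingale difference sequence, then $n^{-1/2}\sum_{t=1}^n\xi_t$
converges in law to $\mathcal N(0,\E\xi_0\xi_0^T)$.

WC also state results for general volatility models. We prove the consistency
theorem in that generality. Their general normality theorem (Theorem 6 of WC)
is false as stated, because integrability of the Hessian at $\theta_0$ does not
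control the empirical Hessian nearby. We prove a corrected version, whose extra
hypothesis follows from {\bf (MM')} in the EGARCH(1,1) case. We do not treat
volatility forecasting.

Several of our steps are classical. Lemma~\ref{lem:ci} is WC's localization of
Bougerol's argument. The consistency proof is that of \citet{Wald} and
\citet{Pfanzagl}, as used by \citet{SM} and \citet{W13}. Comparing an estimator
with the minimizer of a quadratic approximation is the method of
\citet[Chapter VII]{Pollard} and \citet[Theorem 5.23]{vdV}. The martingale in
Lemma~\ref{lem:env} is built as in \citet{Gordin}. What we add is the
truncation, the envelope $M_t$ and the counterexample.

Section~\ref{sec:ci} sets up the general model, Section~\ref{sec:inf} contains
the two general theorems, and Section~\ref{sec:egarch} applies them to
EGARCH(1,1). The counterexample is in the Appendix and is not used elsewhere.

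\section{Continuously invertible volatility models}\label{sec:ci}

\subsection{The general model and the estimator}

Let $(Z_t)$ be iid random vectors with $\E Z_0Z_0^T=I$, let
$\cF_t=\sigma(Z_t,Z_{t-1},\dots)$, and let $X_t=\Sigma_t^{1/2}Z_t$. The
stationary sequences below are fixed functions of the shifted innovations. They
are therefore ergodic, also along arithmetic progressions.

Let $\Theta\ni\theta_0$ be a compact subset of a Euclidean space and $(E,d)$ a
complete separable metric space; several lags are handled by taking a product
space. The model consists of continuous random maps $\phi_t:E\times\Theta\to E$,
given by a fixed measurable function of $(X_{t-1},\dots,X_{t-q})$, and of a
continuous link $\ell$ from $E\times\Theta$ to the positive definite matrices.
\begin{description}
\item[(ST)] $\Sigma_t=\ell(Y_t,\theta_0)$, where $(Y_t)$ is a stationary
solution of $Y_t=\phi_t(Y_{t-1},\theta_0)$ with $Y_t$ measurable for
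$\cF_{t-1}$, and $\E\log^+\|\Sigma_0\|<\infty$.
\end{description}
Start from any continuous, possibly random, function $\hat g_0:\Theta\to E$ and
put $\hat g_t(\theta)=\phi_t(\hat g_{t-1}(\theta),\theta)$. The estimator
$\hat\theta_n$ is any measurable minimizer over $\Theta$ of
$\hat S_n=n^{-1}\sum_{t=1}^n\hat s_t$, where
\[
2\hat s_t(\theta)=X_t^T\ell(\hat g_t(\theta),\theta)^{-1}X_t
+\log\det\ell(\hat g_t(\theta),\theta).
\]

\subsection{Continuous invertibility}

Compositions of the $\phi_t$ and Lipschitz constants are taken in the first
variable, with $\theta$ fixed. We use the condition of WC in the form given by
\citet{W13}, which makes the moment of the one-step Lipschitz constant explicit
when $r>1$.
\begin{description}
\item[(CI)] For some $r\ge1$, $\Lip(\phi_t\circ\dots\circ\phi_{t-r+1})$ is
bounded by a stationary continuous random function $\Lambda_t^{(r)}(\theta)$
with $\E\log\Lambda_0^{(r)}(\theta)<0$ for each $\theta\in\Theta$. For some
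$y\in E$, the suprema over $\Theta$ of $\Lambda_0^{(r)}$, $\Lip\phi_0$ and
$d(\phi_0(y,\cdot),y)$ have finite $\log^+$ moments.
\end{description}

\begin{lem}\label{lem:ci}
Under {\bf (ST)} and {\bf (CI)}, the SRE
$g_t(\theta)=\phi_t(g_{t-1}(\theta),\theta)$ has a stationary solution with
$g_t$ continuous and $\cF_{t-1}$-measurable. Almost surely $g_t(\theta_0)=Y_t$,
and $\sup_\Theta d(\hat g_t,g_t)\to0$ exponentially fast.
\end{lem}

\begin{proof}
By the Borel--Cantelli lemma, identically distributed variables with a finite
$\log^+$ moment grow subexponentially. By monotone convergence, each $\theta$
has a neighborhood $\mathcal V$ with $\E\log\sup_{\mathcal V}\Lambda_0^{(r)}<0$,
and finitely many of these cover $\Theta$. Let
$L_{u,t}=\sup_\Theta\Lip(\phi_t\circ\dots\circ\phi_{u+1})$. Fix one of $u,t$
and cut the composition into blocks of length $r$, starting at the fixed end.
The ergodic theorem on each $\mathcal V$ shows that $L_{u,t}\to0$ exponentially
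fast as $t-u\to\infty$.

Hence $\sum_{u<t}L_{u,t}\sup_\Theta d(\phi_u(y,\cdot),y)<\infty$, and
$\phi_t\circ\dots\circ\phi_u(y)$ converges uniformly on $\Theta$ as
$u\to-\infty$. The limit is $g_t$. Moreover
$d(\hat g_t,g_t)\le L_{0,t}\sup_\Theta d(\hat g_0,g_0)$. Finally
$d(g_t(\theta_0),Y_t)\le L_{u,t}\,d(g_u(\theta_0),Y_u)$, which tends to $0$ in
probability as $u\to-\infty$.
\end{proof}

\section{Statistical inference under continuous invertibility}\label{sec:inf}

\subsection{Strong consistency}

Define $s_t$ and $S_n$ like $\hat s_t$ and $\hat S_n$, with $g_t$ in place of
$\hat g_t$.
\begin{description}
\item[(IV)] The maps $x\mapsto\ell(x,\theta)^{-1}$ and
$x\mapsto\log\det\ell(x,\theta)$ are Lipschitz uniformly in $\theta$, and
$\det\ell(g_0(\theta),\theta)$ is bounded below by a positive constant.
\item[(ID)] $\ell(g_0(\theta),\theta)=\Sigma_0$ a.s.\ only if $\theta=\theta_0$.
\end{description}
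Under {\bf (IV)} we have $|\hat s_t-s_t|\le C(1+|X_t|^2)\,d(\hat g_t,g_t)$.
Since $|X_t|$ grows subexponentially, Lemma~\ref{lem:ci} gives
\begin{equation}\label{eq:init}
\sum_{t\ge1}\sup_\Theta|\hat s_t-s_t|<\infty\qquad\text{a.s.}
\end{equation}
This is all that we need about the initial value, even for asymptotic normality.

\begin{Theo}\label{th:sc}
Under {\bf (ST)}, {\bf (CI)}, {\bf (IV)} and {\bf (ID)},
$\hat\theta_n\to\theta_0$ a.s.
\end{Theo}

\begin{proof}
The function $s_0$ is continuous and bounded below by a constant, and
$2s_0(\theta_0)=|Z_0|^2+\log\det\Sigma_0$ is integrable. If $\lambda_i>0$ are
the eigenvalues of $\ell(g_0(\theta),\theta)^{-1}\Sigma_0$, then
\[
2\,\E[s_0(\theta)-s_0(\theta_0)\mid\cF_{-1}]=\sum_i(\lambda_i-1-\log\lambda_i).
\]
So $\E s_0(\theta)>\E s_0(\theta_0)$ for $\theta\ne\theta_0$, by {\bf (ID)}. By
monotone convergence, such a $\theta$ has a neighborhood $\mathcal V$ with
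$\E\inf_{\mathcal V}s_0>\E s_0(\theta_0)$. By the ergodic theorem and
\eqref{eq:init}, a.s.\ $\inf_{\mathcal V}\hat S_n>\hat S_n(\theta_0)$ for large
$n$. Finitely many $\mathcal V$ cover the complement in $\Theta$ of any open
ball around $\theta_0$.
\end{proof}

\subsection{Asymptotic normality}

Let $\theta_0$ be an interior point of $\Theta$. The first assumption defines
the asymptotic variance and involves an expansion at $\theta_0$ only.
\begin{description}
\item[(AV)] There are a vector $\nabla s_t$ and a symmetric matrix
$\mathbb Hs_t$ such that a.s., as $h\to0$,
\[
R_t(h):=s_t(\theta_0+h)-s_t(\theta_0)-h^T\nabla s_t
=\tfrac12h^T\mathbb Hs_t\,h+o(|h|^2).
\]
The matrices $\bfQ=\E\nabla s_0\nabla s_0^T$ and $\bfP=\E\,\mathbb Hs_0$ exist,
$\bfP$ is positive definite, and $\E[\nabla s_t\mid\cF_{t-1}]=0$.
\end{description}
The second is a domination condition that ignores large positive values of the
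remainder.
\begin{description}
\item[(TD)] For some $\eps>0$, the variable
$K_t=\sup_{0<|h|\le\eps}|R_t(h)\wedge1|/|h|^2$ is integrable.
\end{description}
It holds in particular under the usual assumption that the Hessian of $s_0$ has
an integrable envelope near $\theta_0$.

\begin{Theo}\label{th:an}
Under the assumptions of Theorem~\ref{th:sc}, {\bf (AV)} and {\bf (TD)},
\[
\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}
\mathcal N(0,\bfP^{-1}\bfQ\bfP^{-1}).
\]
\end{Theo}

\begin{proof}
Let $\omega_t(a)=\sup_{0<|h|\le a}|R_t(h)\wedge1-\frac12h^T\mathbb Hs_th|/|h|^2$.
By dominated convergence, $\E\omega_0(a)\to0$ as $a\to0$. Put
$q(v)=\frac12v^T\bfP v$. The ergodic theorem for $\omega_t(a)$ and
$\mathbb Hs_t$ gives, for any random $v_n=o_P(\sqrt n)$,
\begin{equation}\label{eq:quad}
\sum_{t=1}^n\big(R_t(v_n/\sqrt n)\wedge1\big)=q(v_n)+o_P(1)|v_n|^2 .
\end{equation}
By the central limit theorem, $\zeta_n=-\bfP^{-1}n^{-1/2}\sum_{t=1}^n\nabla s_t$
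has the announced limit law. Put $\hat\zeta_n=\sqrt n(\hat\theta_n-\theta_0)$
and $\theta_n^*=\theta_0+\zeta_n/\sqrt n$. Since $R_t\ge R_t\wedge1$,
Theorem~\ref{th:sc} and \eqref{eq:quad} yield
\[
n\big(S_n(\hat\theta_n)-S_n(\theta_0)\big)
\ge q(\hat\zeta_n-\zeta_n)-q(\zeta_n)+o_P(1)|\hat\zeta_n|^2 .
\]
As $K_0$ is integrable, $\max_{t\le n}K_t=o_P(n)$. So with probability tending
to one, $\theta_n^*\in\Theta$ and no term of \eqref{eq:quad} is truncated when
$v_n=\zeta_n$. Hence
\[
n\big(S_n(\theta_n^*)-S_n(\theta_0)\big)=-q(\zeta_n)+o_P(1).
\]
By \eqref{eq:init}, $n(\hat S_n-S_n)$ converges uniformly to a continuous
function. Both $\hat\theta_n$ and $\theta_n^*$ tend to $\theta_0$ in
probability, so $\hat S_n(\hat\theta_n)\le\hat S_n(\theta_n^*)$ implies
$nS_n(\hat\theta_n)\le nS_n(\theta_n^*)+o_P(1)$. Comparing the last two
displays, and using $\zeta_n=O_P(1)$, we get
\[
q(\hat\zeta_n-\zeta_n)\le o_P(1)\big(1+|\hat\zeta_n-\zeta_n|^2\big).
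\]
Since $q$ is positive definite, $\hat\zeta_n-\zeta_n\to0$ in probability.
\end{proof}

\section{Application to the EGARCH(1,1) model}\label{sec:egarch}

\subsection{The model and its error equation}

Let the $Z_t$ be real, centered, of variance $1$ and not concentrated on two
points, and let $(X_t)$ follow the stationary solution of \eqref{eq:egarch}.
For $\theta=(\alpha,\beta,\gamma,\delta)$ put $m(\theta)=\alpha/(1-\beta)$. Let
$\Theta\ni\theta_0$ be a compact subset of $\{0\le\beta<1,\ \delta\ge|\gamma|\}$
such that each $\theta\in\Theta$ satisfies the invertibility condition of WC,
\begin{equation}\label{eq:inv}
\E\log\Lambda_0(\theta)<0,\qquad
\Lambda_t(\theta)=\max\big\{\beta,\
\tfrac12(\gamma X_t+\delta|X_t|)e^{-m(\theta)/2}-\beta\big\}.
\end{equation}
(The constraint $\delta\ge|\gamma|$ is misprinted in WC; see \citealp{W13}.) We
assume $\delta_0>0$. This is automatic when $\theta_0$ is interior, and without
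it the volatility is constant and $(\alpha_0,\beta_0)$ is not identified.

As state we take the log-variance minus $m(\theta)$, so that $E=[0,\infty)$,
\[
\phi_{t+1}(y,\theta)=\beta y+(\gamma X_t+\delta|X_t|)e^{-(m(\theta)+y)/2},
\qquad \ell(y,\theta)=e^{m(\theta)+y}.
\]
Write
\[
W_t(\theta)=\gamma Z_t+\delta|Z_t|\ge0,\qquad
V_t(\theta)=\beta-\tfrac12W_t(\theta),\qquad
U_t=(1,\log\sigma_t^2,Z_t,|Z_t|)^T,
\]
and let $W_t,V_t,\Lambda_t$ be the values at $\theta_0$. The true state
$Y_t=\log\sigma_t^2-m(\theta_0)$ solves $Y_{t+1}=\beta_0Y_t+W_t$, so it is
nonnegative and has as many moments as $Z_0$. Thus {\bf (ST)} and {\bf (IV)}
hold. So does {\bf (CI)} with $r=1$, because
$|\partial_y\phi_{t+1}|\le\Lambda_t(\theta)$ on $E$.

For $\theta=\theta_0+h$, let $\Delta_t=\Delta_t(h)=m(\theta)+g_t(\theta)-\log\sigma_t^2$.
Subtracting \eqref{eq:egarch} from the SRE gives the error equation
\begin{equation}\label{eq:err}
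\Delta_{t+1}=h^TU_t+\beta\Delta_t+W_t(\theta)(e^{-\Delta_t/2}-1).
\end{equation}

As in \citet{SM}, the coordinates of $U_0$ are linearly independent. Indeed
$1,Z_0,|Z_0|$ are, since the support of $Z_0$ contains a negative point, a
positive point and a third point. It follows that $W_0$, and hence
$\log\sigma_0^2$, is not constant; and $\log\sigma_0^2$ is independent of
$Z_0$. If $\Delta_t=0$ a.s., then \eqref{eq:err} gives $h^TU_t=0$, so $h=0$.
This proves {\bf (ID)}.

The linearization of \eqref{eq:err} is $D_{t+1}=U_t+V_tD_t$, with solution
\[
D_t=\sum_{k\ge0}V_{t-1}\cdots V_{t-k}\,U_{t-k-1}.
\]
The series converges a.s.\ because $|V_t|\le\Lambda_t$. Its $k$th term has
$L^2$ norm $\|V_0\|_2^k\|U_0\|_2$, so $\bfB=\E D_0D_0^T$ is finite under
{\bf (MM')}. It is positive definite, since $v^TD_t=0$ a.s.\ forces $v^TU_t=0$.

\subsection{An envelope for the truncated error}

Small errors contract in mean square, by {\bf (MM')}. Larger errors contract in
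the long run, by \eqref{eq:inv}. The next lemma combines these two facts.

\begin{lem}\label{lem:env}
Assume {\bf (MM')} and let $\theta_0$ be interior. There are $\eps>0$ and
stationary $\cF_{t-1}$-measurable variables $M_t\ge1$ with $\E M_0^2<\infty$
such that, a.s., $|\Delta_t(h)\wedge1|\le M_t|h|$ for all $|h|\le\eps$.
\end{lem}

\begin{proof}
By continuity we may fix $h$ with $0<|h|\le\eps$, provided that $M_t$ does not
depend on $h$. The constants $C$ do not depend on the small number $\eps$.

\smallskip\noindent{\it Step 1: two bounds on the slope.}
By the mean value theorem, \eqref{eq:err} reads
\[
\Delta_{t+1}=h^TU_t+a_t\Delta_t,\qquad
a_t=\beta-\tfrac12W_t(\theta)e^{-x/2},
\]
with $x$ between $0$ and $\Delta_t$. As $g_t\ge0$, we have $x\ge-Y_t-C\eps$. As
$\theta_0$ is interior, $\beta_0>0$ and $\delta_0>|\gamma_0|$. Hence
$|W_t(\theta)-W_t|\le C\eps W_t$, and
\begin{equation}\label{eq:Lam}
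\Lambda_t=\max\{2\beta_0,\tfrac12W_te^{Y_t/2}\}-\beta_0\ge\beta_0>0 .
\end{equation}
It follows that
\[
|a_t|\le(1+C\eps)\Lambda_t\ \text{ always},\qquad
|a_t|\le A_t:=|V_t|+C\eps(1+W_t)\ \text{ if }|\Delta_t|\le\eps .
\]
Put $\lambda_t=\log\big((1+C\eps)\Lambda_t/(1-\eps)\big)$, an integrable
variable. By {\bf (MM')} there is $p\in(2,8/3]$ with $\|V_0\|_p<1$. Fix $\eps$
so small that the closed ball of radius $\eps$ around $\theta_0$ lies in
$\Theta$ and
\[
\mu:=-\E\lambda_0>0,\qquad \kappa:=\|A_0(1+\eps W_0)^{1/2}\|_p<1 .
\]
Define
\[
G_t=\eps^{-1}\sum_{k\ge0}A_{t-1}\cdots A_{t-k}|U_{t-k-1}|\ge1,
\qquad\text{so that}\quad G_{t+1}=A_tG_t+|U_t|/\eps .
\]
The weights $w_t=(1+\eps Y_t)^{1/2}$ lie in $L^8$ and satisfy
$w_{t+1}\le w_t(1+\eps W_t)^{1/2}$, while $U_t\in L^4$. By independence,
$\|G_0w_0\|_p\le\eps^{-1}\sum_k\kappa^k\|w_0U_{-1}\|_p<\infty$. Since $p>2$,
\begin{equation}\label{eq:G}
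\E\big[G_0^2(1+\log G_0+Y_0)\big]<\infty .
\end{equation}

\smallskip\noindent{\it Step 2: the last good time.}
Call $t$ good if $|\Delta_t|\le|h|G_t$, and bad otherwise.
\begin{itemize}
\item[(a)] If $t$ is good and $|h|G_t\le\eps$, then $|a_t|\le A_t$, so $t+1$ is
good.
\item[(b)] If $t+1$ is bad, then
$|h||U_t|\le\eps|h|G_{t+1}<\eps|\Delta_{t+1}|$, so
$|h|<|\Delta_{t+1}|\le e^{\lambda_t}|\Delta_t|$.
\end{itemize}
Define, independently of $h$,
\[
\tau_u=\min\{k\ge1:\ \lambda_u+\dots+\lambda_{u+k-1}\le-\log G_u\},\qquad
N_t=\sup\{G_u:\ u\le t<u+\tau_u\}.
\]
Then $N_t\ge G_t$ is $\cF_{t-1}$-measurable. We claim that
\begin{equation}\label{eq:N}
|\Delta_t|\wedge\eps\le|h|N_t\qquad\text{a.s.}
\end{equation}
If all times up to $t$ are bad, (b) gives
$|h|<|\Delta_u|e^{\lambda_u+\dots+\lambda_{t-1}}$ for all $u<t$. The right side
tends to $0$ in probability as $u\to-\infty$, so this event is null. Let $u\le t$
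be the last good time. If $u=t$, then \eqref{eq:N} is clear. If $u<t$, then (a)
gives $\eps<|h|G_u$, and (b) gives
$1<G_ue^{\lambda_u+\dots+\lambda_{u+k-1}}$ for $1\le k\le t-u$. Thus
$t<u+\tau_u$ and $\eps<|h|N_t$, which proves \eqref{eq:N}.

\smallskip\noindent{\it Step 3: $N_t$ is square integrable.}
By stationarity,
\[
\E N_0^2\le\sum_{k\ge0}\E\big[G_{-k}^2\mathbf 1\{\tau_{-k}>k\}\big]
=\E[G_0^2\tau_0].
\]
In view of \eqref{eq:G}, it suffices to prove
\begin{equation}\label{eq:tau}
\mu\,\E[\tau_0\mid\cF_{-1}]\le\log(G_0/\beta_0)+Y_0/(1-\beta_0).
\end{equation}
By \eqref{eq:Lam}, $\lambda_t$ is a function of $(Z_t,Y_t)$ that is
nondecreasing and $1$-Lipschitz in $Y_t$. Thus
$\E[\lambda_t+\mu\mid\cF_{t-1}]=f(Y_t)$, with $f$ nondecreasing and
$1$-Lipschitz, and $\E f(Y_t)=0$. Put
\[
\psi(y)=\sum_{k\ge0}\E f\big(Y_k+\beta_0^k(y-Y_0)\big),\qquad y\ge0 .
\]
The $k$th term is at most $\beta_0^k\E|y-Y_0|$ in absolute value, and its
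argument is the chain $(Y_k)$ restarted at $y$. So $\psi$ is nondecreasing and
$(1-\beta_0)^{-1}$-Lipschitz, and $\psi(y)=f(y)+\E\psi(\beta_0y+W_0)$. Hence
\[
\lambda_0+\dots+\lambda_{k-1}+k\mu+\psi(Y_k),\qquad k\ge0,
\]
is a martingale for $(\cF_{k-1})$, starting at $\psi(Y_0)$. Stop it at
$\tau_0\wedge n$. At that time $\psi(Y_k)\ge\psi(0)$, and the sum of the
$\lambda_j$ is at least $-\log G_0+\log\beta_0$, because every
$\lambda_j\ge\log\beta_0$. Optional stopping and $n\to\infty$ give
\eqref{eq:tau}.

\smallskip\noindent{\it Step 4: the negative part.}
Let $b=\beta_0+\eps<1$. Since $1-e^{-x/2}\le|x|\wedge1$ for all real $x$,
equations \eqref{eq:err} and \eqref{eq:N} give
\[
\Delta_{t+1}^-\le b\,\Delta_t^-+|h|\eta_t,\qquad
\eta_t=|U_t|+C|Z_t|N_t/\eps .
\]
Here $\eta_t\in L^2$, as $Z_t$ is independent of $N_t$. Iterating and using
stationarity, we get $\Delta_t^-\le|h|\sum_{k\ge0}b^k\eta_{t-k-1}$. Since
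$|\Delta_t\wedge1|\le(|\Delta_t|\wedge1)+\Delta_t^-$, we can take
$M_t=N_t/\eps+\sum_{k\ge0}b^k\eta_{t-k-1}$.
\end{proof}

\subsection{Strong consistency and asymptotic normality}

\begin{Theo}\label{th:egarch}
In the EGARCH(1,1) model above, $\hat\theta_n\to\theta_0$ a.s. If $\theta_0$ is
an interior point of $\Theta$ and {\bf (MM')} holds, then
\[
\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}
\mathcal N\big(0,(\E Z_0^4-1)\bfB^{-1}\big),
\]
and the covariance matrix is invertible.
\end{Theo}

\begin{proof}
The assumptions of Theorem~\ref{th:sc} have been checked, so it remains to
verify {\bf (AV)} and {\bf (TD)}. Let $\rho(x)=e^{-x}-1+x$, so that
$0\le\rho(x)\le x^2$ on $[-1,1]$. For $|h|\le\eps$ put
$\bar\Delta_t=\Delta_t\wedge1$ and
\[
e_t(h)=\bar\Delta_{t+1}-V_t\bar\Delta_t-h^TU_t .
\]
If $|h|(M_t+M_{t+1})<1$, then $|\Delta_t|$ and $|\Delta_{t+1}|$ are less than
$1$, and \eqref{eq:err} gives
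\begin{equation}\label{eq:e}
e_t(h)=(V_t(\theta)-V_t)\Delta_t+W_t(\theta)\rho(\Delta_t/2),
\end{equation}
whence $|e_t(h)|\le C(1+|Z_t|)M_t^2|h|^2$. Otherwise
\[
|e_t(h)|\le(M_{t+1}+|V_t|M_t+|U_t|)(M_t+M_{t+1})|h|^2 .
\]
Therefore $e_t^*=\sup_{0<|h|\le\eps}|e_t(h)|/|h|^2$ is integrable; it is also
$\cF_t$-measurable. As $\E|V_0|<1$, iterating the definition of $e_t$ gives
\begin{equation}\label{eq:series}
\bar\Delta_t-h^TD_t=\sum_{k\ge0}V_{t-1}\cdots V_{t-k}\,e_{t-k-1}(h),
\qquad|\bar\Delta_t-h^TD_t|\le\Gamma_t|h|^2,
\end{equation}
where $\Gamma_t=\sum_k|V_{t-1}\cdots V_{t-k}|e^*_{t-k-1}$ is integrable and
$\cF_{t-1}$-measurable.

In particular $\Delta_t=h^TD_t+O(|h|^2)$ as $h\to0$. Since $V_t(\theta)-V_t$ is
linear in $h$, \eqref{eq:e} shows that $e_t(h)$ is a quadratic form in $h$ plus
$o(|h|^2)$. Dominated convergence in the series \eqref{eq:series} now gives
\[
\Delta_t=h^TD_t+\tfrac12h^TH_th+o(|h|^2)\qquad\text{a.s.},
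\]
with $H_t$ symmetric, $\cF_{t-1}$-measurable and $\|H_t\|\le2\Gamma_t$. Insert
this in
\begin{equation}\label{eq:excess}
2\big(s_t(\theta)-s_t(\theta_0)\big)=(1-Z_t^2)\Delta_t+Z_t^2\rho(\Delta_t).
\end{equation}
We obtain {\bf (AV)} with
\[
2\nabla s_t=(1-Z_t^2)D_t,\quad
2\mathbb Hs_t=(1-Z_t^2)H_t+Z_t^2D_tD_t^T,\quad
\bfP=\tfrac12\bfB,\quad \bfQ=\tfrac14(\E Z_0^4-1)\bfB .
\]

For {\bf (TD)}, \eqref{eq:loss} and \eqref{eq:series} give
$2R_t(h)\ge-|1-Z_t^2|\Gamma_t|h|^2$ for all $|h|\le\eps$. If $|h|M_t<1$, then
\eqref{eq:excess} gives $2R_t(h)\le(|1-Z_t^2|\Gamma_t+Z_t^2M_t^2)|h|^2$. If
$|h|M_t\ge1$, then $R_t(h)\wedge1\le M_t^2|h|^2$. Hence
$K_t\le(1+Z_t^2)(\Gamma_t+M_t^2)$, which is integrable by independence, and
Theorem~\ref{th:an} applies. Finally $\E Z_0^4>1$, because $Z_0^2$ is not
constant.
\end{proof}

The following remarks are not needed for the theorem.

\begin{rem}
Condition {\bf (MM')} is also necessary for $\E Z_0^4$ and $\bfB$ to be finite,
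as WC state. The first coordinate $\xi_t$ of $D_t$ solves
$\xi_{t+1}=1+V_t\xi_t$. If it is square integrable, then $\E\xi_0\ne0$ and
$(1-\E V_0^2)\Var\xi_0=(\E\xi_0)^2\Var V_0>0$.
\end{rem}

\begin{rem}
As in WC, the initial log-variance was taken to be at least $m(\theta)$. Any
continuous real $\hat g_0$ works too. By monotone convergence and compactness,
{\bf (CI)} persists on the invariant half-line $[-a,\infty)$ for some $a>0$.
Since $\hat g_t\ge\beta^t\hat g_0$, the filter enters it after finitely many
steps, uniformly in $\theta$, and \eqref{eq:init} still holds.
\end{rem}

\begin{rem}\label{rem:inf}
The truncation in {\bf (TD)} is needed. Let $\theta_0$ be interior and
$\theta=(\alpha_0,\beta_0,c\gamma_0,c\delta_0)$ with $c<1$ close to $1$. Then
$\Delta_{t+1}=\beta_0\Delta_t+W_t(ce^{-\Delta_t/2}-1)$. The last factor is
negative with positive probability, for otherwise $\Delta_t<0$ and
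$\Delta_{t+1}>\Delta_t$ a.s., contradicting stationarity. If $|Z_0|$ has no
exponential moment, as for Student innovations, it follows that
$2\E[s_0(\theta)-s_0(\theta_0)]=\E\rho(\Delta_0)=\infty$.
\end{rem}

\begin{thebibliography}{99}

\bibitem[Billingsley(1961)]{Bill}
Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales.
{\it Proc. Amer. Math. Soc.} {\bf 12}, 788--792.

\bibitem[Blasques et~al.(2018)]{BGKW}
Blasques, F., Gorgi, P., Koopman, S.~J. and Wintenberger, O. (2018). Feasible
invertibility conditions and maximum likelihood estimation for
observation-driven models. {\it Electron. J. Stat.} {\bf 12}, 1019--1052.
arXiv:1610.02863.

\bibitem[Bougerol(1993)]{Bougerol}
Bougerol, P. (1993). Kalman filtering with random coefficients and
contractions. {\it SIAM J. Control Optim.} {\bf 31}, 942--959.

\bibitem[Gordin(1969)]{Gordin}
Gordin, M.~I. (1969). The central limit theorem for stationary processes.
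{\it Soviet Math. Dokl.} {\bf 10}, 1174--1176.

\bibitem[Nelson(1991)]{Nelson}
Nelson, D.~B. (1991). Conditional heteroskedasticity in asset returns: a new
approach. {\it Econometrica} {\bf 59}, 347--370.

\bibitem[Pfanzagl(1969)]{Pfanzagl}
Pfanzagl, J. (1969). On the measurability and consistency of minimum contrast
estimates. {\it Metrika} {\bf 14}, 249--272.

\bibitem[Pollard(1984)]{Pollard}
Pollard, D. (1984). {\it Convergence of Stochastic Processes}. Springer.

\bibitem[Straumann and Mikosch(2006)]{SM}
Straumann, D. and Mikosch, T. (2006). Quasi-maximum-likelihood estimation in
conditionally heteroscedastic time series: a stochastic recurrence equations
approach. {\it Ann. Statist.} {\bf 34}, 2449--2495.

\bibitem[van~der Vaart(1998)]{vdV}
van der Vaart, A.~W. (1998). {\it Asymptotic Statistics}. Cambridge University
Press.

\bibitem[Wald(1949)]{Wald}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate.
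{\it Ann. Math. Statist.} {\bf 20}, 595--601.

\bibitem[Wintenberger(2013)]{W13}
Wintenberger, O. (2013). Continuous invertibility and stable QML estimation of
the EGARCH(1,1) model. {\it Scand. J. Stat.} {\bf 40}, 846--867.
arXiv:1211.3292.

\bibitem[Wintenberger and Cai(2011)]{WC}
Wintenberger, O. and Cai, S. (2011). Parametric inference and forecasting for
continuously invertible volatility models. arXiv:1106.4983.

\end{thebibliography}

\section*{Appendix: moments at $\theta_0$ do not suffice in general}

Let the $Z_t$ be standard normal, with distribution function $\Phi$. Put
$J(x)=\lfloor1/\Phi(x)\rfloor$, so that $\P(J(Z_0)\ge j)=1/j$ for integers
$j\ge1$. Let $\chi:\R\to[0,1]$ be smooth and supported in $[-1/4,1/4]$, with
$\chi(0)=1$. The bumps $\chi_j(\theta)=\chi(j^2(\theta-1/j))$ vanish for
$\theta\le3/(4j)$ and satisfy $\chi_j(1/i)=\mathbf 1\{i=j\}$. Consider the model
\[
\Theta=[-1,1],\quad\theta_0=0,\quad E=[-1,2],\quad\ell(x)=e^x,\quad
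\phi_t(x,\theta)=\theta+\chi_{J(X_{t-1})}(\theta).
\]

\begin{Prop}
This model satisfies all the hypotheses of Theorem 6 of WC, but
$\P(\hat\theta_n>0)\to1$. Hence $\sqrt n(\hat\theta_n-\theta_0)$ does not have
the limit $\mathcal N(0,2)$ asserted there.
\end{Prop}

\begin{proof}
In this paragraph the labels are those of WC. We have $X_t=Z_t$, which gives
(ST), (IN) and the fourth moment in (AV). The map $\phi_t$ is smooth, bounded
and free of $x$, so it and its derivatives have Lipschitz constant $0$ in $x$.
This gives (CI), (DL) and the rest of (AV). The conditions (IV) and (LM) on the
link hold since $E$ is compact. The function
$\hat g_t(\theta)=g_t(\theta)=\phi_t(0,\theta)$ vanishes only at $0$, so the
model is identifiable. It equals $\theta$ near $0$, so $\nabla g_t(0)=1$, the
score at $0$ is $(1-Z_t^2)/2$ and the Hessian at $0$ is $Z_t^2/2$. This gives
(LI) and (MM).

Let $L_n(\theta)=2n(\hat S_n(\theta)-\hat S_n(0))$, and let
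$L_n^0(\theta)=\sum_{t=1}^n(Z_t^2(e^{-\theta}-1)+\theta)$ be the same quantity
without bumps. With $v_n=n^{-1}\sum_{t=1}^nZ_t^2=1+O_P(n^{-1/2})$,
\[
\inf_{\theta\le0}L_n=\inf_{\theta\le0}L_n^0\ge-n(v_n-1-\log v_n)=O_P(1),
\qquad\sup_{0\le\theta\le n^{-3/4}}|L_n^0|=o_P(1).
\]
Put $J_t=J(Z_{t-1})$ and $I_n=\{1\le t\le n:J_t\ge n^{3/4}\}$. The probability
that two of the $J_t$, $t\in I_n$, coincide is at most
$n^2\sum_{j\ge n^{3/4}}j^{-4}\to0$. Outside this event, for each $t\in I_n$,
only observation $t$ has a nonzero bump at $\theta=1/J_t$, so
\[
L_n(1/J_t)=L_n^0(1/J_t)+1-(1-e^{-1})e^{-1/J_t}Z_t^2 .
\]
For each $x$, the events $\{J_t\ge n^{3/4},\,Z_t^2>x\}$ with $t$ even are
independent and have probability at least $c_xn^{-3/4}$, where $c_x>0$. Hence
$\max_{t\in I_n}Z_t^2\to\infty$ in probability, and so
$\inf_{\theta>0}L_n\to-\infty$ in probability. The minimizer is therefore
positive with probability tending to one.
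\end{proof}

\end{document}
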